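\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Td}{T_{\mathrm{draw}}}
\newcommand{\Ts}{T_{\mathrm{supp}}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Pure Exploration for Drawing from the Constrained Best Mixed Arm:\\ The Exact Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit with unknown rewards and costs, the best policy under average cost constraints is a mixture of arms. Its weights cannot be identified from finitely many samples, so earlier work identifies its support or an approximation. We study the problem of \emph{drawing} from it: the learner returns one arm, whose law must be within total variation distance $\delta$ of the best mixed arm. We show that the optimal expected number of pulls, as $\delta\to0$, is
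\[
\Big(\sum_a p_a T_a+o(1)\Big)\log(1/\delta),
\]
where $p_a$ is the weight of arm $a$ and $T_a$ is the characteristic time of certifying only that $a$ belongs to the support. Drawing with the correct weights is therefore asymptotically never more expensive than identifying the support. It can be quadratically cheaper, and with $L$ constraints it can be cheaper by a factor approaching $L+1$ even when the weights are equal. The lower bound holds for all adaptive algorithms, and our Propose, Verify and Correct (PVC) algorithm attains it on every nondegenerate instance. We prove the formula for every randomized answer that is analytic in the means and has locally constant support, with Gaussian or bounded exponential-family observations. This includes mixed equilibria of zero-sum games.
\end{abstract}

\section{Introduction}\label{sec:intro}

In pure exploration, a learner samples the arms of a bandit and then answers a question about their means. When the question has one correct answer, the cost of answering with error probability $\delta$ is asymptotically $T^*\log(1/\delta)$, for a characteristic time $T^*$ given by a max-min problem \cite{GK}.

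With average cost constraints, the correct decision is a randomized one. Tang, Jain, Nayyar and Nuzzo \cite{TJNN} introduced the constrained best mixed arm identification (CBMAI) problem, in which each arm has an unknown mean reward and $L$ unknown mean costs. They observed that the optimal weights vary continuously with the costs and so cannot be identified exactly. They took the support of the mixture as the goal, and asked about the fixed-confidence setting as future work. It has since been proved that exact identification has infinite expected cost whenever a constraint is tight \cite{DAB}.

A mixed arm, however, is used by drawing an arm from it, and one can draw from a distribution without knowing it. In this paper we ask how many pulls are needed to return an arm whose law is within $\delta$ of the best mixed arm. The task appears harder than support identification, since the weights must be correct to within $\delta$ and the empirical weights after $N$ pulls typically have bias of order $1/N$. We show that it is asymptotically no harder, and can be much easier.

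\textbf{Our Algorithm and Contributions.}
(i) We determine the exact asymptotic sample complexity of pure exploration with a randomized answer (Theorems~\ref{thm:upper} and~\ref{thm:lower}). It is the average, under the target distribution, of the characteristic times of certifying the individual answers. To first order, the learner pays only for checking that the returned answer has positive probability.
(ii) The upper bound is attained by the \texttt{PVC} algorithm. It proposes an answer from a rough estimate and verifies that answer alone. The bias of the estimate, which is far larger than $\delta$, is cancelled in a step that is entered with vanishing probability.
(iii) For the best mixed arm, we show that any fixed number of independent draws costs no more than support identification (Corollary~\ref{cor:many}). We give instances where the constants for one draw and for the support are about $2/h$ and at least $2/h^2$, with $h\to0$. On other instances they are at most $8+o(1)$ and at least $8(L+1)$ (Proposition~\ref{prop:examples}).

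\textbf{Related Literature.} Four lines of work are close to ours.

\textbf{Fixed-Confidence Identification.}
Garivier and Kaufmann \cite{GK} found the exact constant for best arm identification. Our formula reduces to theirs when the answer is deterministic. Degenne and Koolen \cite{DK} showed that when any one of several correct answers may be returned, the constant is the \emph{minimum} of their characteristic times. Our lower bound adapts their change-of-measure argument. Estimating first and then verifying one candidate is an established design \cite{KS,Karnin}. These works do not control the law of the returned answer among the correct ones.

\textbf{Constrained Best Mixed Arm Identification.}
The support is identified with a fixed budget in \cite{TJNN,LZYL}. With known constraints there are finitely many candidate mixtures, and the exact constant is given in \cite{CBJD}. With unknown constraints, \cite{DB,DAB} identify an $\epsilon$-optimal mixture for a fixed $\epsilon>0$.

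\textbf{Guarantees in Expectation.}
Jiang and Ye \cite{JY} obtain an instance-dependent sample complexity $\tilde O(1/\epsilon)$ for constrained MDPs by re-solving linear programs. Jiang and Zhang \cite{JZ} obtain the same rate for estimating an equilibrium of a zero-sum game with bias $\epsilon$. On games with a unique equilibrium, their criterion is ours up to the choice of norm. Their bounds are non-asymptotic and allow degenerate instances and arbitrary bounded noise. In our model we obtain the rate $\log(1/\epsilon)$ with its optimal constant.

\textbf{Bernoulli Factories.}
A Bernoulli factory turns coins of unknown bias $x$ into a coin of bias exactly $f(x)$ \cite{KO,PS}. Analytic functions have fast factories \cite{NP}, and factories have been used to draw from solutions of entropy-regularized programs \cite{DHKN}. Exact factories require continuity, whereas the best mixed arm jumps when two bases tie. We borrow two ideas from this literature: undershooting the target and then sampling the residual \cite{KO}, and conditioning an earlier decision on a larger unordered sample \cite{NP,LKPR}.

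\paragraph{Notation} We write $[K]=\{1,\dots,K\}$ and $\mathcal P_K$ for the simplex in $\R^K$. The norm $\|\cdot\|$ is Euclidean, $\TV(u,v)=\frac12\|u-v\|_1$, and $v_+$ is the coordinatewise positive part. Balls are closed. We use $\inf\emptyset=\infty$ and $1/\infty=0$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Problem Statement.}
There are $K$ arms. A pull of arm $i$ returns an independent vector in $\R^d$ with unknown mean $\theta_i$. Its law belongs to a known full, minimal natural exponential family, which is either Gaussian with fixed covariance or has bounded support. The second case includes Bernoulli and categorical observations. Let $U\subset\R^d$ be the open convex set of possible means, and let $D=Kd$. For $x,y\in U$, $\KL(x,y)$ is the divergence between the laws with these means. For $\theta,\lambda\in U^K$ and $w\in\mathcal P_K$, set
\[
\KL_w(\theta,\lambda)=\sum_{i=1}^K w_i\,\KL(\theta_i,\lambda_i).
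\]

A \emph{target} consists of an open set of instances $\Theta\subset U^K$, a finite set of answers $\mathcal A$, and a known map $p$ from $\Theta$ to probability vectors on $\mathcal A$. An algorithm pulls arms adaptively, may use private randomness, stops after $\tau$ pulls, and returns $\hat a\in\mathcal A$.

\begin{definition}[Accuracy]
An algorithm is \emph{$\delta$-accurate} if, for every $\theta\in\Theta$, it stops almost surely and the law of $\hat a$ under $\Pr_\theta$ is within total variation distance $\delta$ of $p(\theta)$.
\end{definition}

We seek $\delta$-accurate algorithms that minimize $\E_\theta[\tau]$ as $\delta\to0$.

In the model of \cite{TJNN}, $d=L+1$ and $\theta_i=(r_i,c_i)$ consists of a mean reward and a mean cost vector $c_i\in\R^L$. With $\mathbf c=(c_1,\dots,c_K)$ and a known bound $\bar c\in\R^L$, the best mixed arm solves
\begin{equation}\label{eq:LP}
\max_{p\in\mathcal P_K}\{\mathbf r^Tp:\ \mathbf c\,p\le\bar c\}.\tag{LP}
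\end{equation}
An instance is \emph{nondegenerate} if \eqref{eq:LP} has a unique solution and exactly $L+1$ of its weights and slacks are nonzero. As in \cite{TJNN}, let $\Theta$ consist of the nondegenerate instances and the infeasible ones. Let $\mathcal A=[K]\cup\{\varnothing\}$. Let $p(\theta)$ be the solution of \eqref{eq:LP}, or the point mass at $\varnothing$ if there is none. We call this the \emph{best mixed arm target}.

\begin{remark}
(i) Accuracy is a statement about the overall law of $\hat a$, averaged over the learning data. For the best mixed arm it implies that the expected reward is within $O(\delta)$ of optimal and the expected costs exceed $\bar c$ by $O(\delta)$. It does not say that the learner knows the weights.
(ii) If $p(\theta)$ is always a point mass, $\delta$-accuracy is the usual $\delta$-correctness.
\end{remark}

\section{The Propose, Verify and Correct (\texttt{PVC}) Algorithm}\label{sec:alg}

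The algorithm has a fast part, which returns each answer $a$ with probability slightly below $p_a(\theta)$, and a slow part, which supplies the missing probability.

For a probability vector $u$ and a sub-probability vector $q$, define the \emph{residual}
\[
\Res(u,q)=\frac{(u-q)_+}{\|(u-q)_+\|_1},\qquad \Res(u,u)=u.
\]
Consider the probability vector $q+(1-\|q\|_1)\Res(u,q)$. Since $\|(u-q)_+\|_1\ge1-\|q\|_1$, its $a$-th coordinate is at most $u_a$ when $q_a\le u_a$, and equals $q_a$ otherwise. Hence
\begin{equation}\label{eq:res}
\TV\big(q+(1-\|q\|_1)\Res(u,q),\,u\big)=\|(q-u)_+\|_1 .
\end{equation}

Set $\delta'=\delta/4$ and $\ell=\log(1/\delta')$. The parameters are a finite set $F\subset\Theta$, positive numbers $\eta,s,\rho,V$, integers $n<M$, and confidence radii $(\varepsilon_j)_{j\geq 1}$. For each $x\in F$ and $a\in\supp p(x)$ there are also an allocation $w^{x,a}\in\mathcal P_K$ and a length $t^{x,a}>0$. The parameters depend on $\delta$ and the target but not on the instance. They are fixed in Appendix~\ref{app:upper}.

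The first $M$ observations $X_{i,1},\dots,X_{i,M}$ of every arm form the \emph{table}. Let $\bar X$ be its vector of means. For $z\in\Theta$ define
\begin{equation}\label{eq:Ez}
\hat V_z=\frac1M\sum_{i=1}^K\sum_{j=1}^M\|X_{i,j}-z_i\|^2,\qquad
\mathcal E_z=\{\|\bar X-z\|\le2\rho,\ \hat V_z\le V\}.
\end{equation}
Steps 1 and 2 below read only entries of the table. The later steps use three quantities.
\begin{itemize}
\item $q_a(\lambda)$ is the probability under instance $\lambda$ that Step 2 returns $a$. This is a known function of $\lambda$.
\item $\tilde q_a$ is the probability that Step 2 returns $a$ when Steps 1 and 2 are rerun on the completed table, with the entries of each arm in uniformly random order. It is an unbiased estimate of $q_a(\theta)$.
\item $\tilde p^{\,z}$ is an unbiased estimate of a Taylor polynomial of $p$ at $z$, of degree proportional to $M$ (Lemma~\ref{lem:debias}). Like $\tilde q$, it depends only on the unordered entries of each arm.
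\end{itemize}

\medskip
\noindent\textbf{Algorithm 1: Propose, Verify and Correct (\texttt{PVC})}
\begin{enumerate}
\item \textbf{Propose.} Pull every arm $n$ times. Let $Y^{(1)}$ be the vector of means and $x$ a nearest point of $F$. If $\|Y^{(1)}-x\|\le2s$, propose at most one answer, choosing $a$ with probability $(1-2\eta)p_a(x)$. If nothing is proposed, go to Step 3.
\item \textbf{Verify.} Pull each arm $i$ another $\lceil w_i^{x,a}t^{x,a}\ell\rceil$ times. Let $Y^{(2)}$ be the vector of means of these pulls. If $\|Y^{(2)}-x\|\le4s$, return $a$.
\item \textbf{Correct.} Complete the table. Then pull every arm $M$ more times. Let $Y^{(3)}$ be the vector of means of these last pulls and $z$ a nearest point of $F$. If $\|Y^{(3)}-z\|>\rho/2$, go to Step 4. Otherwise return a draw from $\Res(\tilde p^{\,z},\tilde q)$ if $\mathcal E_z$ holds, and a fixed answer if it does not.
\item \textbf{Fall back.} For $j=1,2,\dots$, let $Y_j$ be the vector of means of $2^j$ new pulls of every arm. Stop when the ball of radius $\varepsilon_j$ around $Y_j$ lies in $\Theta$ and every $\lambda$ in it satisfies
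\[
\|p(\lambda)-p(Y_j)\|_1+\|q(\lambda)-q(Y_j)\|_1\le\delta'.
\]
Return a draw from $\Res(p(Y_j),q(Y_j))$.
\end{enumerate}

\begin{remark}
Step 2 is only long enough to exclude, at level $\delta'$, the instances under which $a$ has very small weight. It need not certify the estimate $x$ or the rest of the support. With probability much larger than $\delta$, the algorithm may therefore stop with an answer drawn from the wrong mixture. Step 3 compensates for such runs without detecting them.
\end{remark}

\section{Analysis}

\subsection{Preliminaries}

\begin{assumption}\label{ass}
The map $p$ is real-analytic on $\Theta$, and $\supp p(\theta)$ is locally constant.
\end{assumption}

Nothing is assumed at the boundary of $\Theta$, where $p$ may jump or lose coordinates. For an answer $a$, define
\[
Z_a^\zeta=\overline{\{\lambda\in\Theta:\ p_a(\lambda)\le\zeta\}},\qquad Z_a=\bigcap_{\zeta>0}Z_a^\zeta,
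\]
with closures taken in $U^K$. Thus $Z_a$ is the set of limits of instances along which the weight of $a$ tends to zero. Define
\begin{equation}\label{eq:T}
T_a(\theta)^{-1}=\sup_{w\in\mathcal P_K}\inf_{\lambda\in Z_a}\KL_w(\theta,\lambda),\qquad
\Td(\theta)=\sum_{a\in\supp p(\theta)}p_a(\theta)\,T_a(\theta).
\end{equation}
If $p_a(\theta)>0$, then $\theta$ has positive distance from $Z_a$, so $T_a(\theta)$ is finite.

For comparison, the lower bound of \cite{GK} shows that identifying $\supp p(\theta)$ with error probability $\delta$ requires $(\Ts(\theta)-o(1))\log(1/\delta)$ pulls in expectation, where
\[
\Ts(\theta)^{-1}=\sup_{w\in\mathcal P_K}\inf\{\KL_w(\theta,\lambda):\ \lambda\in\Theta,\ \supp p(\lambda)\ne\supp p(\theta)\}.
\]
The criterion of \cite{TJNN} also asks for the non-binding constraints, which can only cost more.

\begin{proposition}\label{prop:cbmai}
The best mixed arm target satisfies Assumption~\ref{ass}, and $Z_a$ is the closure of $\{\lambda\in\Theta:p_a(\lambda)=0\}$. Consequently,
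\[
\Td(\theta)\le\max_{a\in\supp p(\theta)}T_a(\theta)\le\Ts(\theta)\qquad\text{for all }\theta\in\Theta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:cbmai}. Assumption~\ref{ass} also holds for zero-sum matrix games, with one arm per entry, $\Theta$ the set of games with a unique equilibrium, and $p$ the equilibrium strategy of one player. This set is open and dense, and on it the equilibrium has locally constant support and solves a nonsingular linear system \cite{BKS}.

\subsection{Upper Bound on the Sample Complexity of the \texttt{PVC} Algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, the parameters of \texttt{PVC} can be chosen so that it is $\delta$-accurate for all sufficiently small $\delta$ and
\[
\limsup_{\delta\to0}\frac{\E_\theta[\tau]}{\log(1/\delta)}\le\Td(\theta)\qquad\text{for every }\theta\in\Theta .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
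Steps 1 and 2 overshoot $p$ by at most $\delta'$ on every instance. For answers of very small weight this is due to the verification, and for the others it is due to the factor $1-2\eta$. The second argument also works conditionally on the unordered table, and gives $\tilde q\le\tilde p^{\,z}$ on the support. By \eqref{eq:res}, the conditional law of the output is then essentially $\tilde p^{\,z}$, whose bias is exponentially small in $M$. So $M$ of order $\log(1/\delta)$ suffices. The essential point is that the constant in $M$ does not depend on $\eta$. Step 3 is reached with probability $O(\eta)$, so its cost is negligible as $\eta\to0$.
\end{proof}

Appendix~\ref{app:upper} gives the complete proof.

\begin{remark}
Continuity of $p$ would not be enough. Take one unit-variance Gaussian arm, two answers, and $p_1(\theta)=\frac12+\min\{|\theta|^{1/2},\frac14\}$, so that $\Td=0$. For small $\delta$, the output laws at $\theta=0$ and $\theta=16\delta^2$ must differ by at least $2\delta$. Pinsker's inequality then gives $\E_0[\tau]\ge1/(16\delta^2)$.
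\end{remark}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, consider any family of $\delta$-accurate algorithms and any $\theta\in\Theta$. For every $a\in\supp p(\theta)$ and $t<T_a(\theta)$,
\begin{equation}\label{eq:early}
\lim_{\delta\to0}\Pr_\theta\big(\hat a=a,\ \tau\le t\log(1/\delta)\big)=0 .
\end{equation}
In particular, $\liminf_{\delta\to0}\E_\theta[\tau]/\log(1/\delta)\ge\Td(\theta)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems show that $\Td$ is the exact constant and that one family of algorithms attains it on all instances.

\begin{remark}\label{rem:regret}
For the best mixed arm, the constant is the same under the criterion of expected regret and expected violation. Suppose that on each instance in $\Theta$ the algorithm misjudges feasibility with probability $O(\delta)$. Suppose also that on feasible instances the returned arm has expected reward at least the optimum minus $O(\delta)$ and expected costs at most $\bar c+O(\delta)$. By Hoffman's error bound \cite{Hoffman}, the output law is then within $O(\delta)$ of $p(\theta)$, with an instance-dependent constant. Appendix~\ref{app:lower} shows that Theorem~\ref{thm:lower} still holds.
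\end{remark}

The theorems also give the cost of several draws. For $S\subset\mathcal A$, define $T_S(\theta)$ as in \eqref{eq:T}, with $\bigcup_{a\in S}Z_a$ in place of $Z_a$.

\begin{corollary}\label{cor:many}
Fix $m\ge1$. The optimal constant for returning $m$ answers whose joint law is within $\delta$ of $p(\theta)^{\otimes m}$ is $\E[T_{\{a_1,\dots,a_m\}}(\theta)]$, where $a_1,\dots,a_m$ are independent with law $p(\theta)$. For the best mixed arm target this is at most $\Ts(\theta)$, for every $m$.
\end{corollary}

\begin{proof}
The target $p^{\otimes m}$ satisfies Assumption~\ref{ass}. If a product of weights tends to zero, then one factor does so along a subsequence. Hence the set $Z$ of the answer $(a_1,\dots,a_m)$ is $\bigcup_kZ_{a_k}$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, and then Proposition~\ref{prop:cbmai}.
\end{proof}

\section{Performance on Example Instances}

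Drawing is cheaper than support identification for two separate reasons. An arm that is hard to certify may rarely be drawn. Also, different arms may need different allocations, and only one of them has to be carried out. The next two instances isolate these effects.

\begin{proposition}\label{prop:examples}
Let rewards and costs be independent unit-variance Gaussians, and let $\bar c=0$.
\begin{enumerate}
\item[(i)] Let $K=2$, $L=1$, $(r_1,c_1)=(1,h)$ and $(r_2,c_2)=(0,-1)$, with $0<h<1$. Then
\[
\Td=\frac{8+2h+2/h}{1+h},\qquad \Ts\ge2+\frac2{h^2}.
\]
\item[(ii)] For every $L\ge1$ and $\epsilon>0$, there is an instance with $K=2(L+1)$ whose best mixed arm is uniform on $L+1$ arms, and for which $\Td\le8+\epsilon$ and $\Ts\ge8(L+1)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. In (i), $h$ is the infeasibility gap $\Delta_0$ of \cite{TJNN}. So the inverse-square dependence on this gap, which they show is necessary for support identification, is not necessary for drawing.

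\section{Conclusions}

We found the exact asymptotic cost of drawing from a randomized answer. For constrained bandits, the best mixed arm can be played with the correct probabilities for no more than the cost of naming its support, and sometimes for much less.

The result concerns the expected number of pulls as $\delta\to0$. We have not optimized the lower-order terms, and \texttt{PVC} is not computationally efficient as stated. An efficient version, the analogue under a hard budget, and the cost at degenerate instances remain open.

\begin{thebibliography}{99}
\bibitem{BKS} H.~F. Bohnenblust, S.~Karlin and L.~S. Shapley. Solutions of discrete, two-person games. In \emph{Contributions to the Theory of Games I}, 1950.
\bibitem{Brown} L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. IMS, 1986.
\bibitem{CBJD} E.~Carlsson, D.~Basu, F.~Johansson and D.~Dubhashi. Pure exploration in bandits with linear constraints. \emph{AISTATS}, 2024.
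\bibitem{DAB} U.~Das, A.~Azize and D.~Basu. Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.
\bibitem{DB} U.~Das and D.~Basu. Learning to explore with Lagrangians for bandits under unknown linear constraints. arXiv:2410.18844.
\bibitem{DK} R.~Degenne and W.~M. Koolen. Pure exploration with multiple correct answers. \emph{NeurIPS}, 2019.
\bibitem{DHKN} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem{GK} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{Halmos} P.~R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 1946.
\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{JY} J.~Jiang and Y.~Ye. Achieving instance-dependent sample complexity for constrained Markov decision process. arXiv:2402.16324.
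\bibitem{JZ} J.~Jiang and M.~Zhang. An LP-based approach for bilinear saddle point problem with instance-dependent guarantee and noisy feedback. arXiv:2602.12513.
\bibitem{Karnin} Z.~Karnin. Verification based solution for structured MAB problems. \emph{NeurIPS}, 2016.
\bibitem{KO} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 1994.
\bibitem{KS} J.~Kiefer and J.~Sacks. Asymptotically optimum sequential inference and design. \emph{Ann. Math. Statist.}, 1963.
\bibitem{LKPR} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos and G.~O. Roberts. Simulating events of unknown probabilities via reverse time martingales. \emph{Random Structures \& Algorithms}, 2011.
\bibitem{LZYL} S.~Li, L.~Zhang, Y.~Yu and X.-Y. Li. Optimal arms identification with knapsacks. \emph{ICML}, 2023.
\bibitem{NP} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old. \emph{Ann. Appl. Probab.}, 2005.
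\bibitem{PS} R.~Paes Leme and J.~Schneider. Multiparameter Bernoulli factories. arXiv:2202.07216.
\bibitem{TJNN} D.~Tang, R.~Jain, A.~Nayyar and P.~Nuzzo. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090.
\end{thebibliography}

\appendix

\section{Proofs of Propositions and Theorems}

\subsection{Auxiliary Results}

We use the following standard facts about our observation models (see \cite{Brown} for exponential families). The constant $C_0$ depends only on the family and on $K$.
\begin{itemize}
\item[(F1)] $\KL(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$ for a smooth convex function $\varphi$ on $U$, and $\KL(x,y)\ge\|x-y\|^2/C_0$. The sublevel sets of $\KL(x,\cdot)$ are compact subsets of $U$.
\item[(F2)] (Chernoff bound.) If $B\subset U$ is a ball, the average of $k$ observations with mean $y$ lies in $B$ with probability at most $\exp(-k\min_{x\in B}\KL(x,y))$.
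\item[(F3)] Let $Y$ be the vector of means of a fixed number, at least $k$, of pulls of each arm. For all $\theta\in U^K$,
\[
\E_\theta\|Y-\theta\|^2\le C_0/k,\qquad \Pr_\theta(\|Y-\theta\|>u)\le2De^{-ku^2/C_0}.
\]
\end{itemize}

Throughout this subsection, Assumption~\ref{ass} holds and $G\subset\Theta$ is compact. The first lemma constructs $\tilde p^{\,z}$ from the classical unbiased estimates of monomials \cite{Halmos}. Its part (a) holds on an event whose radius $\rho$ is fixed. This is why the table size will not depend on $\eta$.

\begin{lemma}\label{lem:debias}
There are $\rho,\gamma>0$ and $V\ge C_0$ such that the closed $2\rho$-neighborhood of $G$ lies in $\Theta$ and the following holds. For each $z\in G$ and $M$ there is a statistic $\tilde p^{\,z}\in\R^{\mathcal A}$ of the table, invariant under reordering the entries of each arm. Its coordinates sum to one and vanish outside $\supp p(z)$. Moreover:
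\begin{enumerate}
\item[(a)] $\|\tilde p^{\,z}-p(\bar X)\|_1\to0$ as $M\to\infty$, uniformly over $z\in G$ and tables in $\mathcal E_z$.
\item[(b)] For all large $M$, all $z\in G$ and all $\theta$ with $\|\theta-z\|\le\rho$,
\[
\Pr_\theta(\mathcal E_z^c)+\big\|\E_\theta[\tilde p^{\,z}\mathbf 1_{\mathcal E_z}]-p(\theta)\big\|_1\le e^{-\gamma M}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By analyticity and compactness there is $R>0$ such that, for all $z\in G$, the ball of radius $R$ around $z$ lies in $\Theta$ and
\begin{equation}\label{eq:taylor}
p(z+v)=\sum_{\alpha\in\mathbb N^D}f_\alpha v^\alpha\quad(\|v\|\le R),\qquad
\sum_{|\alpha|=k}\|f_\alpha\|_1\le(6\sqrt D\,R)^{-k}\quad(k\ge0).
\end{equation}
The coefficients $f_\alpha\in\R^{\mathcal A}$ depend on $z$ and vanish outside $\supp p(z)$. Their coordinates sum to one for $\alpha=0$ and to zero otherwise. Set $\rho=R/6$.

The observations are sub-Gaussian, so there is $\beta>0$ such that
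\begin{equation}\label{eq:mgf}
\E_\theta\exp(\beta M\hat V_z)\le e^M\qquad\text{for all $M$, }z\in G\text{ and }\|\theta-z\|\le\rho .
\end{equation}
Set $V=\max\{C_0,2/\beta\}$. By \eqref{eq:mgf} and (F3), there is $\gamma_0>0$ with $\Pr_\theta(\mathcal E_z^c)\le e^{-\gamma_0M}$ for all such $z,\theta$ and all large $M$. Fix
\[
\kappa=\min\Big\{\frac12,\ \frac{\rho^2}V,\ \frac{\beta R}2,\ \frac{\gamma_0R}{4(1+1/\beta)}\Big\}.
\]

\emph{Construction.} Put $y_{i,j}=X_{i,j}-z_i$ and $\bar y=\bar X-z$. For $\xi=(\xi_1,\dots,\xi_K)\in\mathbb C^D$ define
\[
g(\xi)=\prod_{i=1}^K\prod_{j=1}^M\Big(1+\frac{\xi_i^Ty_{i,j}}M\Big).
\]
With $v=\theta-z$, independence gives $\E_\theta g(\xi)=\prod_i(1+\xi_i^Tv_i/M)^M$. Therefore
\[
\E_\theta[\partial^\alpha g(0)]=\pi_\alpha v^\alpha,\qquad
\pi_\alpha=\prod_{i=1}^K\prod_{j=0}^{|\alpha_i|-1}\Big(1-\frac jM\Big),
\]
where $\alpha_i$ is the block of $\alpha$ belonging to arm $i$. For $|\alpha|\le\kappa M$ we have $\pi_\alpha\ge2^{-|\alpha|}$. Define
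\[
W_\alpha=\frac{\partial^\alpha g(0)}{\pi_\alpha},\qquad \tilde p^{\,z}=\sum_{|\alpha|\le\kappa M}f_\alpha W_\alpha .
\]
This statistic has the stated invariance, sum and support.

\emph{A bound on the terms.} Let $H=\|\bar y\|+(\kappa\hat V_z)^{1/2}$ and $1\le k=|\alpha|\le\kappa M$. Suppose $H>0$, since otherwise $g\equiv1$. The inequality $|1+u|\le\exp(\operatorname{Re}u+|u|^2/2)$ gives
\[
|g(\xi)|\le\exp\Big(\|\xi\|\,\|\bar y\|+\frac{\|\xi\|^2\hat V_z}{2M}\Big).
\]
On the torus where all coordinates of $\xi$ have modulus $k/(\sqrt DH)$, the exponent is at most
\[
k\,\frac{\|\bar y\|}H+\frac k2\cdot\frac{\kappa\hat V_z}{H^2}\le k .
\]
Cauchy's estimate and $\alpha!\le k^k$ give $|W_\alpha|\le(2e\sqrt DH)^k$. By \eqref{eq:taylor},
\begin{equation}\label{eq:terms}
\sum_{|\alpha|=k}\|f_\alpha W_\alpha\|_1\le(H/R)^k\qquad(0\le k\le\kappa M).
\end{equation}

\emph{Part (a).} On $\mathcal E_z$ we have $H\le3\rho=R/2$. So the degree-$k$ parts of $\tilde p^{\,z}$ and of $p(\bar X)=\sum_\alpha f_\alpha\bar y^\alpha$ both have $\ell_1$-norm at most $2^{-k}$. It is thus enough to show that $W_\alpha-\bar y^\alpha\to0$ uniformly for each fixed $\alpha$. On $\mathcal E_z$ we have $\|y_{i,j}\|/M\le\sqrt{V/M}$. Expanding the logarithm gives $g(\xi)=\exp(\xi^T\bar y+O(V/M))$, uniformly for $\|\xi\|\le1$. Cauchy's estimate then gives $\partial^\alpha g(0)-\bar y^\alpha\to0$ uniformly. Also $\pi_\alpha\to1$.

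\emph{Part (b).} The mean $\E_\theta\tilde p^{\,z}$ is the Taylor polynomial of degree $\lfloor\kappa M\rfloor$ evaluated at $v$. It is within $2^{1-\kappa M}$ of $p(\theta)$. Since $H\le2\hat V_z^{1/2}\le1+\hat V_z$, \eqref{eq:terms} gives, on every table,
\[
\|\tilde p^{\,z}\|_1\le(1+H/R)^{\kappa M}\le\exp\big(\kappa M(1+\hat V_z)/R\big).
\]
As $2\kappa/R\le\beta$, Jensen's inequality and \eqref{eq:mgf} give
\[
\E_\theta\|\tilde p^{\,z}\|_1^2\le\exp\big(2\kappa M(1+1/\beta)/R\big)\le e^{\gamma_0M/2}.
\]
By the Cauchy--Schwarz inequality, $\E_\theta[\|\tilde p^{\,z}\|_1\mathbf 1_{\mathcal E_z^c}]\le e^{-\gamma_0M/4}$. Adding the three exponentially small terms proves (b).
\end{proof}

Fix $\rho$ as in Lemma~\ref{lem:debias}. For $x\in G$, the support of $p$ is constant on the ball of radius $2\rho$ around $x$. If $a\in\supp p(x)$, this ball therefore misses $Z_a$. The uniform allocation and (F1) give
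\begin{equation}\label{eq:Tbar}
T_a(x)\le\bar T:=KC_0/(4\rho^2).
\end{equation}
The second lemma supplies the allocations for Step 2.

\begin{lemma}\label{lem:verify}
For every $\eta\in(0,1)$ there is $s_0\in(0,\rho]$ with the following property. Let $x\in G$, $a\in\supp p(x)$ and $t=T_a(x)+\eta/2$. Then:
\begin{enumerate}
\item[(a)] $t\le T_a(\theta)+\eta$ for all $\theta\in G$ with $\|\theta-x\|\le s_0$.
\item[(b)] There are $w\in\mathcal P_K$ with positive entries and $\zeta>0$ such that $t\,\KL_w(y,\lambda)\ge1$ whenever $\lambda\in Z_a^\zeta$ and $\max_i\|y_i-x_i\|\le s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta'>0$ with $\eta'(1+\bar T)<\eta/(2\bar T+\eta)$, and let $\Phi(u)=(1-\eta')u-\eta'$. Then
\begin{equation}\label{eq:Phi}
\Phi(1/T)>\frac1{T+\eta/2}\qquad(0\le T\le\bar T).
\end{equation}

Let $C$ bound $\|\nabla\varphi\|$ on the $\rho$-balls around the points $x_i$, for $x\in G$ and $i\in[K]$. By (F1),
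\[
\KL(y_i,\lambda_i)-\KL(x_i,\lambda_i)=\varphi(y_i)-\varphi(x_i)-\langle\nabla\varphi(\lambda_i),y_i-x_i\rangle .
\]
Take $y_i-x_i$ of length $\rho$ in the direction of $\nabla\varphi(\lambda_i)$, and use $\KL(y_i,\lambda_i)\ge0$. This gives $\|\nabla\varphi(\lambda_i)\|\le C+\KL(x_i,\lambda_i)/\rho$. Substituting back, whenever $\|y_i-x_i\|\le\rho$ we have
\[
\KL(y_i,\lambda_i)\ge\KL(x_i,\lambda_i)-\|y_i-x_i\|\big(2C+\KL(x_i,\lambda_i)/\rho\big).
\]
So there is $s_0\in(0,\rho]$ such that, for all $x\in G$, $w\in\mathcal P_K$ and $\lambda\in U^K$,
\begin{equation}\label{eq:klcont}
\KL_w(y,\lambda)\ge\Phi(\KL_w(x,\lambda))\qquad\text{if }\max_i\|y_i-x_i\|\le s_0 .
\end{equation}

For (a), apply \eqref{eq:klcont} with $(\theta,x)$ in place of $(x,y)$. This gives $1/T_a(x)\ge\Phi(1/T_a(\theta))$. Since $a\in\supp p(\theta)$, \eqref{eq:Tbar} and \eqref{eq:Phi} yield $T_a(x)\le T_a(\theta)+\eta/2$.

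For (b), by \eqref{eq:Phi} there is $w$ with $\Phi(\inf_{\lambda\in Z_a}\KL_w(x,\lambda))>1/t$. After mixing in a little of the uniform allocation, we may assume that $w$ has positive entries. The set $\{\lambda:\Phi(\KL_w(x,\lambda))\le1/t\}$ is then compact by (F1), and it misses $Z_a$. The sets $Z_a^\zeta$ are closed and nested with intersection $Z_a$, so the compact set misses one of them. Now apply \eqref{eq:klcont}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cbmai}}\label{app:cbmai}

Add slack variables to write \eqref{eq:LP} as $\max\{\mu^Tx:\mathbf Ax=\mathbf b,\ x\ge0\}$, where
\[
\mu=\begin{pmatrix}\mathbf r\\0\end{pmatrix},\qquad
\mathbf A=\begin{pmatrix}\mathbf c&\mathbf I\\ \mathbf 1^T&0\end{pmatrix},\qquad
\mathbf b=\begin{pmatrix}\bar c\\1\end{pmatrix}.
\]
An instance is nondegenerate exactly when some basis $\mathcal I$ has $\mathbf A_{\mathcal I}$ invertible, $\mathbf A_{\mathcal I}^{-1}\mathbf b>0$, and strictly negative reduced rewards outside $\mathcal I$. These conditions are open. Where they hold, $p$ is rational with support $\mathcal I\cap[K]$. Infeasibility is also an open condition. Hence $\Theta$ is open and Assumption~\ref{ass} holds.

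The set $\Theta$ is dense in $U^K$. Indeed, adding a small generic vector to all cost vectors makes every basic feasible solution have $L+1$ nonzero entries. A small generic change of rewards then makes the optimum unique, if one exists.

We now describe $Z_a$. The claim is immediate for $a=\varnothing$, because $p_\varnothing\in\{0,1\}$. For $a\in[K]$, let $\theta\in\Theta$ have optimal basis $\mathcal I$ and weights $p$ with $0<p_a<1/2$. It suffices to find $\lambda\in\Theta$ with $p_a(\lambda)=0$ at distance $O(p_a)$ from $\theta$, for small $p_a$ and uniformly for $\theta$ in a compact subset of $U^K$.

Put $u=2p_a/(1-p_a)$ and $p'=(1+u)p-ue_a$. The entries of $p'$ sum to one, and $p'_a=-p_a$. Add the vector $\mathbf c(p-p')$, of norm $O(p_a)$, to the cost of every arm. This is an invertible row operation on $\mathbf A$, so the reduced rewards for $\mathcal I$ do not change. The new basic solution $x$ has weights $p'$ and the old slacks. The new instance thus satisfies the following open conditions:
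\begin{itemize}
\item $\mathbf A_{\mathcal I}$ is invertible and the reduced rewards outside $\mathcal I$ are negative;
\item $x_a<0$, and $x_k>0$ for $k\in\mathcal I\setminus\{a\}$.
\end{itemize}
By density, an arbitrarily close $\lambda\in\Theta$ satisfies them too.

If $\lambda$ is infeasible, then $p_a(\lambda)=0$. Otherwise consider its dual program. A dual feasible $y$, with slack $\sigma=\mathbf A^Ty-\mu\ge0$, has value
\[
\mathbf b^Ty=\mu^Tx+\sum_{k\in\mathcal I}x_k\sigma_k .
\]
If $\sigma_a=0$, this is at least $\mu^Tx$. On the other hand, the $y$ with $\sigma_a>0$ small and $\sigma_k=0$ on $\mathcal I\setminus\{a\}$ is dual feasible and has value less than $\mu^Tx$. So every dual optimum has $\sigma_a>0$, and complementary slackness gives $p_a(\lambda)=0$.

Finally, let $a\in\supp p(\theta)$. Every $\lambda\in\Theta$ with $p_a(\lambda)=0$ has a different support from $\theta$. These instances are dense in $Z_a$, so $T_a(\theta)\le\Ts(\theta)$. \qed

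\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We prove the following claim. \emph{For every compact $G\subset\Theta$ and $\epsilon>0$, and all sufficiently small $\delta$, there are parameters for which \texttt{PVC} is $\delta$-accurate on all of $\Theta$ and}
\begin{equation}\label{eq:claim}
\E_\theta[\tau]\le(\Td(\theta)+\epsilon)\log(1/\delta)\qquad\text{\emph{for all} }\theta\in G .
\end{equation}
The theorem follows by a diagonal argument. Take increasing compact sets $G_k$ with union $\Theta$. Take thresholds $\delta_k\downarrow0$ such that the claim for $(G_k,1/k)$ holds when $\delta\le\delta_k$. Use the $k$-th choice of parameters for $\delta_{k+1}<\delta\le\delta_k$.

\textbf{Parameters.} They are chosen in the following order.
\begin{enumerate}
\item Take $\rho,V,\gamma$ from Lemma~\ref{lem:debias} and $\bar T$ from \eqref{eq:Tbar}. Using (F3), decrease $\gamma$ so that $\Pr_\theta(\|Y^{(3)}-\theta\|>\rho/4)\le e^{-\gamma M}$ for all $\theta$ and all large $M$. Set $B=\max\{\bar T+2,3/\gamma\}$ and $M=\lceil B\ell\rceil$. Then $e^{-\gamma M}\le\delta^3$.
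\item Choose $\eta\in(0,1/2)$ with $\eta(\bar T+2+8KB)<\epsilon$. Take $s_0$ from Lemma~\ref{lem:verify}.
\item The nonzero coordinates of $p$ on the closed $2\rho$-neighborhood of $G$ have a positive minimum $p_{\min}$. By uniform continuity, choose $0<s\le s_0/4$ such that
\begin{equation}\label{eq:s}
(1-2\eta)p_a(x)\le(1-\eta)p_a(\lambda)\qquad(a\in\mathcal A,\ x\in G,\ \|\lambda-x\|\le3s).
\end{equation}
Let $F\subset G$ be finite, with every point of $G$ within distance $s$ of $F$.
\item For $x\in F$ and $a\in\supp p(x)$, take $t^{x,a},w^{x,a},\zeta^{x,a}$ from Lemma~\ref{lem:verify}. Choose $\zeta>0$ smaller than $p_{\min}$ and all the $\zeta^{x,a}$.
\item Choose $n$ with $V/(ns^2)\le\eta\zeta/2$. Define $\varepsilon_j$ by $2D\exp(-2^j\varepsilon_j^2/C_0)=\delta'4^{-j}$.
\end{enumerate}
Among these parameters, only $M$ and $(\varepsilon_j)$ depend on $\delta$. Since $t^{x,a}\le\bar T+1$, Steps 1 and 2 stay inside the table for small $\delta$. By Lemma~\ref{lem:debias}(a), for small $\delta$ and on $\mathcal E_z$,
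\begin{equation}\label{eq:ptilde}
\tilde p^{\,z}_a\ge(1-\eta/2)p_a(\bar X)\qquad(a\in\supp p(z)).
\end{equation}
In particular $\tilde p^{\,z}$ is then a probability vector, so Step 3 is well defined.

We regard all observations as drawn in advance. The table, $Y^{(3)}$, the sequence $(Y_j)$ and the private randomness are independent, and are defined whether or not they are used.

\textbf{The fast part does not overshoot.}
Let $\lambda\in\Theta$ be any point. If $\|Y^{(1)}-\lambda\|\le s$ and a proposal is possible, then $\|x-\lambda\|\le3s$. By \eqref{eq:s}, answer $a$ is then proposed with probability at most $(1-\eta)p_a(\lambda)$. Therefore, under any law of $Y^{(1)}$,
\begin{equation}\label{eq:propose}
\E\|Y^{(1)}-\lambda\|^2\le\frac Vn\ \text{ and }\ p_a(\lambda)>\zeta
\quad\Longrightarrow\quad
\Pr(a\text{ is proposed})\le(1-\eta/2)\,p_a(\lambda).
\end{equation}
Here we used Markov's inequality and $V/(ns^2)\le\eta\zeta/2$. By (F3), the moment condition holds under $\Pr_\lambda$.

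If instead $p_a(\lambda)\le\zeta$, then $\lambda\in Z_a^\zeta$. Acceptance in Step 2 requires $\|Y_i^{(2)}-x_i\|\le s_0$ for every $i$. By (F2), independence of the arms and Lemma~\ref{lem:verify}(b), a proposal of $a$ is accepted under $\Pr_\lambda$ with conditional probability at most $e^{-\ell}=\delta'$. At most one answer is proposed. Hence, for every $\lambda\in\Theta$,
\begin{equation}\label{eq:overshoot}
\|(q(\lambda)-p(\lambda))_+\|_1\le\sum_{a:\,p_a(\lambda)\le\zeta}q_a(\lambda)\le\delta'.
\end{equation}

\textbf{Accuracy.}
Fix any $\theta\in\Theta$, not necessarily in $G$. Condition on $Y^{(3)}$, and suppose that $\|Y^{(3)}-\theta\|\le\rho/4$. This fails with probability at most $\delta^3$. The conditioning fixes $z$ and determines whether a run that reaches Step 3 ends there or in Step 4. It does not affect Steps 1 and 2. In each case we bound the law of the output of the whole algorithm.

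\emph{Case 1: $\|Y^{(3)}-z\|\le\rho/2$.} Then $\|\theta-z\|\le\rho$, and $\supp p(z)=\supp p(\theta)$. Let $\mathcal S$ be the $\sigma$-field generated by the unordered table entries of each arm. Given $\mathcal S$, the entries of each arm are in uniformly random order. So Step 2 returns $a$ with conditional probability $\tilde q_a$, and $\E_\theta\tilde q=q(\theta)$. The event $\mathcal E_z$ and the statistic $\tilde p^{\,z}$ are $\mathcal S$-measurable. On $\mathcal E_z$, the conditional law of the output is therefore
\[
o_{\mathcal S}=\tilde q+(1-\|\tilde q\|_1)\Res(\tilde p^{\,z},\tilde q).
\]

Given $\mathcal S$, each block of $Y^{(1)}$ is the mean of $n$ entries sampled without replacement. On $\mathcal E_z$, this gives
\[
\E\big[\|Y^{(1)}-\bar X\|^2\mid\mathcal S\big]\le\hat V_z/n\le V/n .
\]
On $\mathcal E_z$ we also have $\bar X\in\Theta$ and $p_a(\bar X)\ge p_{\min}>\zeta$ for $a\in\supp p(z)$. Apply \eqref{eq:propose} to the conditional law with $\lambda=\bar X$, and then \eqref{eq:ptilde}. We obtain
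\[
\tilde q_a\le(1-\eta/2)p_a(\bar X)\le\tilde p^{\,z}_a\qquad(a\in\supp p(z)).
\]
By \eqref{eq:res}, on $\mathcal E_z$ we have $\TV(o_{\mathcal S},\tilde p^{\,z})=\sum_{a\notin\supp p(\theta)}\tilde q_a$. By \eqref{eq:overshoot}, this sum has expectation at most $\delta'$. Averaging over $\mathcal S$ and using Lemma~\ref{lem:debias}(b), the output law is within $\delta'+\delta^3$ of $p(\theta)$.

\emph{Case 2: $\|Y^{(3)}-z\|>\rho/2$.} Steps 1 and 2 use at most $M$ pulls per arm. By Pinsker's inequality,
\begin{equation}\label{eq:lip}
\|q(\lambda)-q(\lambda')\|_1\le\Big(2M\sum_i\KL(\lambda_i,\lambda'_i)\Big)^{1/2},
\end{equation}
so $q$ is continuous. Since $Y_j\to\theta$ almost surely and $\varepsilon_j\to0$, Step 4 stops almost surely, at some value $Y$. With probability at least $1-\delta'$, all its balls contain $\theta$. Condition on such a sequence $(Y_j)$. With $u=\Res(p(Y),q(Y))$, the output law is $q(\theta)+(1-\|q(\theta)\|_1)u$. Compare it with $q(Y)+(1-\|q(Y)\|_1)u$, and then with $p(Y)$. By \eqref{eq:res}, \eqref{eq:overshoot} and the stopping rule, its distance from $p(\theta)$ is at most
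\[
\|q(\theta)-q(Y)\|_1+\delta'+\tfrac12\|p(Y)-p(\theta)\|_1\le2\delta'.
\]
So the output law is within $3\delta'$ of $p(\theta)$ in this case.

Combining the cases, the total error is at most $3\delta'+2\delta^3\le\delta$ for small $\delta$.

\textbf{Number of pulls.}
Now let $\theta\in G$. All estimates below are uniform in $\theta$. Step 1 uses $Kn=O(1)$ pulls.

With probability at least $1-\eta$ we have $\|Y^{(1)}-\theta\|\le s$. Then $\|Y^{(1)}-x\|\le2s$ and $\|x-\theta\|\le3s$. In that event, $a$ is proposed with probability at most $p_a(\theta)$ by \eqref{eq:s}, and $t^{x,a}\le T_a(\theta)+\eta$ by Lemma~\ref{lem:verify}(a). In every event $t^{x,a}\le\bar T+1$. So the expected number of pulls in Step 2 is at most
\[
\big(\Td(\theta)+\eta+\eta(\bar T+1)\big)\ell+K .
\]

If $\|x-\theta\|\le3s$, a proposal is accepted whenever $\|Y^{(2)}-\theta\|\le s$. This has probability $1-o(1)$ by (F3), because the finitely many numbers $w_i^{x,a}t^{x,a}$ are positive. Hence Step 3 is reached with probability at most $\eta+2\eta+o(1)\le4\eta$. It uses at most $2KM$ pulls.

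If $\|Y^{(3)}-\theta\|\le\rho/4$, then $\|Y^{(3)}-z\|\le\rho/4+s\le\rho/2$. So Step 4 is reached with probability at most $\delta^3$. On the ball of radius $\rho$ around $\theta$, the map $p$ is $O(1)$-Lipschitz, and $q$ is $O(\sqrt M)$-Lipschitz by \eqref{eq:lip} and (F1). If $2^j\ge\delta^{-3}$, then
\[
\varepsilon_j=O(\delta^{3/2}\sqrt\ell)=o(\delta'/\sqrt M).
\]
For such $j$, round $j$ stops unless $\|Y_j-\theta\|>\varepsilon_j$, which has probability at most $4^{-j}$. Once reached, Step 4 therefore uses $O(\delta^{-3})$ pulls in expectation. Its contribution to $\E_\theta[\tau]$ is $O(1)$.

In total,
\[
\E_\theta[\tau]\le\big(\Td(\theta)+\eta(\bar T+2+8KB)\big)\ell+O(1).
\]
Since $\ell=\log(1/\delta)+\log4$ and $\Td\le\bar T$ on $G$, this proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this proof $\ell=\log(1/\delta)$. It suffices to treat $0<t<T_a(\theta)$. Fix $t'\in(t,T_a(\theta))$, and let $\mathcal H=\{\hat a=a,\ \tau\le t\ell\}$.

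For every $w\in\mathcal P_K$ there is $\lambda\in Z_a$ with $\KL_w(\theta,\lambda)<1/t'$. This condition is open in $w$. By compactness, there are $\lambda^1,\dots,\lambda^J\in Z_a$, independent of $\delta$, such that
\begin{equation}\label{eq:cover}
\min_{j\le J}\KL_w(\theta,\lambda^j)<1/t'\qquad\text{for all }w\in\mathcal P_K .
\end{equation}

The event $\mathcal H$ depends on at most $t\ell$ observations of each arm. Hence $\Pr_\lambda(\mathcal H)$ is continuous in $\lambda\in U^K$. On $\Theta$ it is at most $p_a(\lambda)+\delta$. By the definition of $Z_a$, it follows that $\Pr_{\lambda^j}(\mathcal H)\le\delta$.

Let $N_i(k)$ be the number of pulls of arm $i$ among the first $k$. The log-likelihood ratio of $\theta$ against $\lambda^j$ after $k$ pulls is
\[
\Lambda^j_k=\sum_iN_i(k)\,\KL(\theta_i,\lambda_i^j)+Q^j_k ,
\]
where $Q^j$ is a $\Pr_\theta$-martingale whose increments have bounded conditional variance. Fix $u\in(t/t',1)$. By Kolmogorov's maximal inequality, with probability $1-O(1/\ell)$ we have $Q^j_k\le(u-t/t')\ell$ for all $j$ and all $k\le\min\{\tau,t\ell\}$.

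On the intersection of this event with $\mathcal H$, apply \eqref{eq:cover} to $w=N(\tau)/\tau$. It gives $\Lambda^j_\tau\le u\ell$ for some $j$, and this is trivially true if $\tau=0$. Changing measure,
\[
\Pr_\theta(\mathcal H)\le O(1/\ell)+\sum_{j=1}^Je^{u\ell}\,\Pr_{\lambda^j}(\mathcal H)\le O(1/\ell)+J\delta^{1-u}\longrightarrow0 .
\]
This is \eqref{eq:early}.

Now sum over the answers $a\in\supp p(\theta)$ with $T_a(\theta)>0$. For any choice of $0<t_a<T_a(\theta)$,
\[
\frac{\E_\theta[\tau]}\ell\ge\sum_at_a\,\Pr_\theta(\hat a=a,\ \tau>t_a\ell)=\sum_at_a\,p_a(\theta)-o(1).
\]
Letting $t_a\uparrow T_a(\theta)$ completes the proof. \qed

For Remark~\ref{rem:regret}, note that the $\lambda^j$ may be taken from any dense subset of $Z_a$. By Proposition~\ref{prop:cbmai} we may take $\lambda^j\in\Theta$ with $p_a(\lambda^j)=0$. Then $\Pr_{\lambda^j}(\mathcal H)=O(\delta)$, which is all that the argument needs.

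\subsection{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Here $\KL_w(\theta,\lambda)=\frac12\sum_iw_i\|\theta_i-\lambda_i\|^2$.

\textbf{Part (i).} The best mixed arm is $(1,h)/(1+h)$. An arm has weight zero when the instance is infeasible or the other arm alone is optimal. By Proposition~\ref{prop:cbmai}, with primes marking the entries of an alternative,
\begin{align*}
Z_1&=\{c'_2\le0,\ r'_2\ge r'_1\}\cup\{c'_1\ge0,\ c'_2\ge0\},\\
Z_2&=\{c'_1\le0,\ r'_1\ge r'_2\}\cup\{c'_1\ge0,\ c'_2\ge0\}.
\end{align*}
The infima of $\KL_w(\theta,\cdot)$ over these sets are $\frac12\min\{w_1w_2,w_2\}$ and $\frac12\min\{w_1h^2,w_2\}$. Maximizing over $w$ gives $T_1=8$ and $T_2=2+2/h^2$. The formula for $\Td$ follows, and $\Ts\ge T_2$.

\textbf{Part (ii).} Let $\Lambda$ be large. For $j=0,\dots,L$ take a pair of arms $j^+,j^-$ with equal costs. Pair $0$ has cost $-\Lambda^2\mathbf 1$ and rewards $0$ and $-1$. For $j\ge1$, pair $j$ has cost $\Lambda^2e_j$ and rewards $\Lambda$ and $\Lambda-1$. If $m_j$ is the total weight of pair $j$, the constraints read $m_j\le m_0$. The instance is nondegenerate, and its best mixed arm is uniform on $0^+,\dots,L^+$.

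Every allocation $w$ gives total weight at most $1/(L+1)$ to some pair $j$. Move the two rewards of that pair just past their midpoint. For large $\Lambda$, this gives a nondegenerate instance in which $j^-$ replaces $j^+$. Its divergence is arbitrarily close to $(w_{j^+}+w_{j^-})/8$. Hence $\Ts\ge8(L+1)$.

To bound $T_{j^+}$, fix $u\in(0,1)$. Let $w$ put weight $(1-u)/2$ on each of $j^+$ and $j^-$, and spread the remaining weight $u$ uniformly over all arms. Let $\lambda=(\mathbf r',\mathbf c')\in\Theta$ satisfy $p_{j^+}(\lambda)=0$ and $\KL_w(\theta,\lambda)\le1/8$. Then all entries of $\lambda-\theta$ are $O(1)$ as $\Lambda\to\infty$.

Divide the rewards of $\lambda$ by $\Lambda$ and its costs by $\Lambda^2$. Its program then converges to $\max\{1-m_0:\ m_k\le m_0\text{ for all }k\}$. The limit is strictly feasible, and all its solutions give weight $1/(L+1)$ to each pair. So for large $\Lambda$, the instance $\lambda$ is feasible and $p(\lambda)$ gives positive weight to pair $j$, hence to $j^-$.

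Let $y\ge0$ be optimal Lagrange multipliers for $\lambda$. The optimal value is $O(\Lambda)$, and it is at least
\[
r'_{0^+}-y^Tc'_{0^+}\ge\|y\|_1\Lambda^2/2-O(1).
\]
Thus $\|y\|_1=O(1/\Lambda)$. By complementary slackness,
\[
r'_{j^+}-r'_{j^-}\le y^T(c'_{j^+}-c'_{j^-})=O(1/\Lambda).
\]
The same difference equals $1$ under $\theta$, so $\KL_w(\theta,\lambda)\ge(1-u)(1-o(1))/8$. Since $u$ is arbitrary, Proposition~\ref{prop:cbmai} gives $\limsup_{\Lambda\to\infty}T_{j^+}\le8$ for every $j$. Therefore $\Td\le8+\epsilon$ for large $\Lambda$. \qed

\end{document}
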